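# How Sure Is Sure Enough: Exact Rates for Rustichini's Regret in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the standard notion of regret, finite partial monitoring games have four minimax rates, each known up to a constant factor. Rustichini's regret stays meaningful when the signals cannot identify a best action, but for it the best general result characterizes only the polynomial exponent. We determine the minimax Rustichini regret up to a constant factor for every finite game whose exponent exceeds $1/2$, and for every finite game in which no signal can rule out an outcome. In the first class the possible rates are exactly
$$\big(n\,L_2^{1/4}L_3^{1/8}\cdots L_k^{1/2^k}\big)^{2^k/(2^{k+1}-1)},\qquad k\ge1,$$
where each $L_s$ is $1$ or an iterated logarithm of $n$. For example, $n^{4/7}$, $n^{4/7}(\log n)^{1/7}$, $n^{4/7}(\log\log n)^{1/7},\dots$ are all exact rates of games with deterministic binary signals. In both classes, stationary adversaries are optimal up to a constant factor. Over all finite games they can fall short by a factor of order $\log\log n$, and never by more.

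## 1 Introduction

In partial monitoring, a learner repeatedly chooses an action, suffers a hidden loss, and observes a signal. Its performance can be measured in two ways.

The *standard regret* compares the learner with the best action in hindsight. Every finite game then has minimax regret $0$, $\Theta(\sqrt n)$, $\Theta(n^{2/3})$ or $\Theta(n)$ [2, 9]. In the last case, the benchmark depends on information that the learner can never obtain.

*Rustichini's regret* [13] compares the learner with what it could have guaranteed had it known the average distribution of signals. Every finite game becomes learnable, but the rates are less well understood. Lattimore [7] characterized the exponent through an information ratio and found a game with exponent $4/7$. As he notes, this characterization leaves all subpolynomial factors undetermined. This raises the following question.

> *What is the exact order of the minimax Rustichini regret of a finite game, and is it always a power of the horizon?*

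It is not always a power of the horizon. A learner must become surer before taking an action whose failure would be more expensive, and the required confidence can be set by another part of the same game. Repeating this dependence produces iterated logarithms of every depth. Our contributions are as follows.

(1) In Section 4, we prove a lower bound in which each hypothesis has its own confidence level. We then give the exact rate of every finite game with exponent above $1/2$, and of every finite game with noisy signals.

(2) In Section 5, we give the matching policy, which measures information at several confidence levels at once. For all remaining finite games, our bounds agree up to a factor $O(\log\log n)$.

(3) In Section 6, we construct a game for every rate in our list above $\sqrt n$. We also give a game whose regret is bounded against stationary adversaries and is $\Theta(\log\log n)$ against arbitrary sequences.

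## 2 Related Works

**Rustichini's regret.** Rustichini [13] proved that sublinear regret is always achievable. Lugosi, Mannor and Stoltz [10] obtained $\tilde O(n^{4/5})$. Work on approachability [11, 5] led to the worst-case rate $O(n^{2/3})$.

The closest work is that of Lattimore [7], whose definition of regret we use. He showed that a logarithmic-barrier version of the generalized information ratio [8] determines $\limsup\log R_n/\log n$, and that stationary adversaries attain this exponent. We use three of his ideas: the affine pieces of the benchmark serve as comparators, the lower bound stops the interaction at a predictable time, and his $4/7$ game is the model for our chains of probes. The exponents $2^k/(2^{k+1}-1)$ come from iterating that design, and we claim no priority for the sequence itself. Our subject is the exact order of the regret, which the exponent does not determine.

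**Information-theoretic regret bounds.** Our upper bound follows the Bayesian approach of Russo and Van Roy [12], in the minimax form with general potentials due to Lattimore and Szepesvári [9]. Power potentials go back to Audibert and Bubeck [1]. Choosing an action by regret minus information follows Foster et al. [3]. Logarithmic costs of confidence appear in the instance-dependent bounds of Lai and Robbins [6]. Here they enter the minimax rate itself.

## 3 Partial Monitoring Games and Regret

**Games and flags.** A game has finite sets of actions $a$, outcomes $z$ and signals $\sigma$. It specifies a loss $\mathcal L(a,z)\in[0,1]$, extended bilinearly, and a signal distribution $S(a,z)$. The *flag* of a distribution $x$ over outcomes is the vector $(Sx)(a,\sigma)=\sum_zx(z)S(a,z)(\sigma)$. Flags form a polytope $F$. For a mixed action $\pi$ and a flag $f$, let
$$V(\pi,f)=\max_{x:\,Sx=f}\mathcal L(\pi,x),\qquad V_*(f)=\min_\pi V(\pi,f).$$

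**Protocol and regret.** The adversary fixes flags $f_1,\dots,f_n$. In round $t$, the learner chooses $\pi_t$ using its past observations and private randomness. It draws $a_t\sim\pi_t$ and observes $\sigma_t\sim f_t(a_t,\cdot)$. The minimax regret is
$$R_n=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_n}\ \Big\{\mathbb E\sum_{t=1}^nV(\pi_t,f_t)-nV_*\Big(\frac1n\sum_{t=1}^nf_t\Big)\Big\}.$$
We write $R_n^{\rm st}\le R_n$ for the same quantity with *stationary* sequences $f_1=\dots=f_n$.

Finitely many mixed actions suffice. Piecewise linearity of this kind is also used in [11, 7].

**Lemma 3.1 (Finite basis).** *There are mixed actions $\mu_1,\dots,\mu_J$ such that every $\pi$ is a convex combination $\sum_jp_j\mu_j$ with $V(\pi,\cdot)=\sum_jp_jV(\mu_j,\cdot)$. Each $V(\mu_j,\cdot)$ is a minimum of finitely many affine functions.*

Fix any such basis. It necessarily contains all pure actions. We can write $V_*=\min_jV(\mu_j,\cdot)=\min_{\chi\le N_*}\lambda_\chi$ with each $\lambda_\chi$ affine. The *gaps* $\Delta_j=V(\mu_j,\cdot)-V_*$ are continuous and piecewise affine, take values in $[0,1]$, and satisfy $\min_j\Delta_j=0$.

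**Classes of games.** A game is:

- *trivial* if some $\Delta_j$ is identically zero, in which case $R_n=0$ by concavity of $V_*$;
- *hard* if $\limsup_n\log R_n/\log n>1/2$;
- *noisy* if, for each action $a$, the support of $S(a,z)$ does not depend on $z$.

**Notation.** Let $\ell_0=n$, $\ell_{r+1}=\max\{2,\ln\ell_r\}$ and $\ell_\infty=1$. For fixed $r$ and large $n$, $\ell_r$ is the $r$-fold logarithm of $n$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the game, and $n$ is always sufficiently large.

## 4 Fundamental Tradeoffs of Confidence and Exploration

**Information at a given confidence.** For a *level* $L\ge2$, define
$$D_j^L(f,f')=1-\sum_{a,\sigma}\mu_j(a)\,f(a,\sigma)^{1-1/L}f'(a,\sigma)^{1/L}.$$
Informally, $1/D_j^L$ is the number of plays of $\mu_j$ needed to reject $f'$ with error probability $e^{-L}$ when the truth is $f$. With $H_j^2(f,f')=\sum_{a,\sigma}\mu_j(a)\big(\sqrt{f(a,\sigma)}-\sqrt{f'(a,\sigma)}\big)^2$ and $0/0=0$, we have
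$$\frac1L H_j^2(f,f')\ \le\ D_j^L(f,f')\ \le\ \frac1L\sum_{a,\sigma}\mu_j(a)\frac{(f(a,\sigma)-f'(a,\sigma))^2}{f'(a,\sigma)}.\tag{1}$$

A *witness of size $K>0$* consists of flags $f^0,f^1,\dots,f^J$ and levels $L_1,\dots,L_J\ge2$ such that the numbers $g_j=e^{-L_j}\Delta_j(f^j)$ satisfy
$$g_j\ge K/n\qquad\text{and}\qquad K\,D_j^{L_i}(f^0,f^i)\le g_j\qquad\text{for all }i,j\in[J].$$

**Proposition 4.1 (Lower bound).** *If a witness of size $K$ exists, then $R_n^{\rm st}\ge K/(8J^3)$.*

*Interpretation.* The flag $f^j$ is a hypothesis under which action $j$ is bad. Until it is rejected at level $L_j$, action $j$ effectively costs $g_j$ per round. The first condition says that playing to the end at these prices costs at least $K$. The second says that rejecting any hypothesis costs as much.

Optimizing over the flags and levels gives our main result.

**Theorem 4.2 (Exact rates).** *Consider a nontrivial finite game that is hard or noisy. There are nonnegative rationals $p,q_1,\dots,q_T$, given by the procedure in Appendix A.4, such that*
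$$R_n\asymp R_n^{\rm st}\asymp n^p\,\ell_1^{q_1}\cdots\ell_T^{q_T}.$$

*(a) If the game is hard, there are $k\ge1$ and $r_2,\dots,r_k\in\{1,2,\dots,\infty\}$ such that*
$$R_n\asymp\Big(n\prod_{s=2}^k\ell_{r_s}^{\,2^{-s}}\Big)^{1/(2-2^{-k})}.\tag{2}$$

*(b) If the game is noisy and not hard, then $R_n\asymp\sqrt n$ or $R_n=O(\log n)$.*

In particular, exponent $2/3$ always means regret $\Theta(n^{2/3})$.

**Where do the logarithms come from?** The following calculation is informal. Suppose the learner may bet on the sign of $x$ or on the sign of $y$, and a wrong bet costs the absolute value of that quantity per round. Measuring $x$ costs $1$, and measuring $y$ costs $|x|$.

A budget $K$ resolves $x$ to within $K^{-1/2}$. However, a wrong bet on $x$ costs $n|x|$, which is polynomially larger than $K$. That bet is therefore safe only if $|x|\gtrsim\sqrt{\log n/K}$. Below this threshold, the learner resolves $y$ to within $\sqrt{|x|/K}$ and bets on $y$. Solving $K=n\sqrt{|x|/K}$ at the threshold gives $K=n^{4/7}(\log n)^{1/7}$.

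Now suppose a second copy of this game caps the cost of a wrong bet on $x$ at $K\,\mathrm{polylog}(n)$. Then $\log n$ is replaced by $\log\log n$, and further copies give further logarithms.

> **Takeaway.** The exponent records which hypotheses the learner can tell apart. The logarithmic factors record how sure it must be about each of them.

## 5 Multi-Level Sampling and Guarantees

By the minimax theorem, it suffices to do well against every finitely supported prior over sequences. Let $\chi^*$ be the least index of a piece $\lambda_\chi$ that attains $V_*$ at the average flag. For a measure $\nu$ on levels with finite total mass $|\nu|$, define
$$I_j(w,f,f')=\int w^{1/L}D_j^L(f,f')\,d\nu(L).$$

> **Algorithm 1: Multi-Level Sampling**
>
> **Input:** a prior over sequences, a measure $\nu$, and a budget $K$.
>
> For $t=1,\dots,n$:
> 1. Given the history, compute $w_\chi=\mathbb P(\chi^*=\chi)$ and $\bar f=\mathbb E[f_t]$. For each $\chi$ with $w_\chi>0$, compute $\bar f_\chi=\mathbb E[f_t\mid\chi^*=\chi]$.
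> 2. Choose $j$ to minimize $\ \max_\chi w_\chi\Delta_j(\bar f_\chi)-K\sum_\chi I_j(w_\chi,\bar f,\bar f_\chi)$.
> 3. Play $\mu_j$ and update the posterior.

**Algorithm design.** The term $I_j$ is the expected decrease of the potential $\int w_\chi^{1/L}d\nu(L)$, which lies in $[0,|\nu|]$. Step 2 pays for regret out of this potential. It succeeds unless it meets the following configuration.

An *obstruction of size $K$* consists of flags $f^0,\dots,f^J$ and weights $w_1,\dots,w_J\in(0,1]$ such that the numbers $g_j=w_j\Delta_j(f^j)$ satisfy
$$g_j\ge K/n\qquad\text{and}\qquad K\,I_j(w_i,f^0,f^i)\le g_j\qquad\text{for all }i,j\in[J].$$

**Proposition 5.1 (Upper bound).** *If there is no obstruction of size $K$, then $R_n\le N_*(1+N_*|\nu|)K$.*

**Why several levels are used.** Level $2$ discounts a hypothesis by $\sqrt w$, so it gives little credit for making an unlikely hypothesis still less likely. Level $\ln n$ behaves like the logarithmic barrier and charges a factor $\ln n$ for every hypothesis. Theorem 4.2 uses the mixture of point masses
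$$\nu_n=\sum_{r\ge1}2^{-r}\big(\delta_{2^r}+\delta_{\ell_r}\big).$$
It has total mass $2$ and gives constant weight to each fixed iterated logarithm. Equal weights on the dyadic levels instead give a bound for all games.

**Theorem 5.2 (All finite games).** *Let $K_n$ be the supremum of the sizes of witnesses in a nontrivial finite game. Then*
$$K_n\lesssim R_n^{\rm st}\le R_n\lesssim K_n\log\log n.$$

## 6 Games Attaining the Rates

The list in Theorem 4.2(a) cannot be shortened.

**Theorem 6.1 (Every rate occurs).** *For every $k\ge1$ and all $r_2,\dots,r_k\in\{1,2,\dots,\infty\}$, some finite game with deterministic binary signals satisfies (2).*

Iterated logarithms also appear as rates in their own right, and the last factor in Theorem 5.2 is necessary.

**Proposition 6.2 (Small rates).**

*(a) For every $r\ge1$, some noisy finite game has $R_n\asymp\ell_r$.*

*(b) Some finite game has $R_n^{\rm st}\asymp1$ and $R_n\asymp\log\log n$.*

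The largest possible order of $R_n/R_n^{\rm st}$ is therefore exactly $\log\log n$.

## 7 Discussion and Future Work

We determined the order of the minimax Rustichini regret for all hard games and all noisy games. For games that are neither, we characterize it only up to a factor $\log\log n$. Proposition 6.2(b) shows that closing this gap requires nonstationary lower bounds. Our results concern oblivious adversaries, and we do not know whether adaptive ones change the logarithmic factors. Finally, our policy is obtained through the minimax theorem, and we make no claim about its computational cost.

## Impact Statement

This work is theoretical. It quantifies the cost of learning from indirect feedback, and we foresee no direct societal consequences.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1 and of (1)

An edge of a fiber $\{x\ge0:Sx=f\}$ is parallel to the one-dimensional kernel of $S$ restricted to the support of that edge. So only finitely many edge directions $d$ occur over all fibers, up to scaling. The signs of $\mathcal L(\pi,d)$ partition the mixed actions into finitely many cells, whose closures are polytopes.

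Fix $\pi$ and $f$, and let $x$ be a vertex of the fiber that maximizes $\mathcal L(\pi,\cdot)$. Then $\mathcal L(\pi,d)\le0$ for each edge direction leaving $x$. These inequalities hold on the closure of the cell of $\pi$, so $x$ is optimal throughout that closure. Hence $V(\cdot,f)$ is linear there for every $f$. Take the $\mu_j$ to be the vertices of all closed cells.

The graph of $V(\mu_j,\cdot)$ is the upper boundary of the polytope $\{(Sx,\mathcal L(\mu_j,x))\}$, so this function is a minimum of finitely many affine functions.

For (1), put $\alpha=1/L\le1/2$ and $\psi_\alpha(z)=1-\alpha+\alpha z-z^\alpha$. Then $D_j^L=\sum_{a,\sigma}\mu_j(a)f\,\psi_\alpha(f'/f)$, where $f\psi_\alpha(f'/f)$ means $\alpha f'$ if $f=0$. Concavity gives $z^\alpha\le1+2\alpha(\sqrt z-1)$, and we also have $z^\alpha\ge1+\alpha\ln z\ge1+\alpha(1-1/z)$. Thus
$$\alpha(\sqrt z-1)^2\le\psi_\alpha(z)\le\alpha(z-1)^2/z.\qquad\blacksquare$$

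### A.2 Proof of Proposition 4.1

Fix a learner and write $\pi_t=\sum_jp_{t,j}\mu_j$ as in Lemma 3.1. Let $\tau$ be the first $t$ with
$$\sum_{s\le t}\sum_jp_{s,j}g_j\ge\frac K{8J}.$$
Then $\tau\le n$, because $g_j\ge K/n$. Whether $\tau=t$ is determined by the learner's random seed and its first $t-1$ observations. Let $Q_i$ be the law of the seed and the first $\tau-1$ observations under the constant flag $f^i$.

**The stopped laws are close.** Fix $i$ and let $\alpha=1/L_i$. Call $\int dQ^{1-\alpha}dQ'^{\alpha}$ the affinity of two laws $Q,Q'$. Given the past, the laws of the observation in round $t$ under $f^0$ and $f^i$ have affinity $1-d_t$, where
$$d_t=\sum_jp_{t,j}D_j^{L_i}(f^0,f^i)\le\frac1K\sum_jp_{t,j}g_j.$$
So $\sum_{t<\tau}d_t\le1/(8J)$ along every history. For each seed, apply backward induction on the tree of stopped histories, using $(1-d)(1-d')\ge1-d-d'$. After averaging over the seed, this shows that $Q_0$ and $Q_i$ have affinity at least $1-1/(8J)$.

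Since $\psi_\alpha$ is convex and nonnegative, Jensen's inequality gives
$$Q_0(E)\,\psi_\alpha\big(Q_i(E)/Q_0(E)\big)\le\frac1{8J}\tag{3}$$
for every event $E$ of the stopped history with $Q_0(E)>0$.

**Some action is overplayed.** The events $E_j=\{\sum_{s\le\tau}p_{s,j}g_j\ge K/(8J^2)\}$ are determined by the stopped history and cover all histories. Choose $j$ with $Q_0(E_j)\ge1/J$.

For $z<e^{-L_j}$ we have $\psi_{1/L_j}(z)>1/2-1/e>1/8$. Hence (3) with $i=j$ forces $Q_j(E_j)\ge e^{-L_j}/J$. All gaps are nonnegative, so the regret under $f^j$ is at least
$$Q_j(E_j)\cdot\frac{K}{8J^2}\cdot\frac{\Delta_j(f^j)}{g_j}\ge\frac K{8J^3}.\qquad\blacksquare$$

### A.3 Proof of Proposition 5.1 and Theorem 5.2

**Proposition 5.1.** There are finitely many deterministic strategies that play only basis elements, and regrets are bounded. By the minimax theorem, it suffices to bound the Bayesian regret of Algorithm 1 for each finitely supported prior.

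That regret equals $\sum_t\mathbb E[V(\mu_{j_t},f_t)-\lambda_{\chi^*}(f_t)]$. Condition on the history and on $\chi^*$. Since $V(\mu_j,\cdot)$ is concave and $\lambda_\chi\ge V_*$, round $t$ contributes at most
$$\mathbb E\sum_\chi w_\chi\Delta_{j_t}(\bar f_\chi)\le N_*\,\mathbb E\max_\chi w_\chi\Delta_{j_t}(\bar f_\chi).$$

The minimum in Step 2 is at most $K/n$. Otherwise we would obtain an obstruction by taking $f^0=\bar f$ and, for each $j$, the pair $(w_\chi,\bar f_\chi)$ that attains the maximum for $j$.

After an observation $o=(a,\sigma)$, Bayes' rule gives $w_\chi'=w_\chi\bar f_\chi(o)/\bar f(o)$. Therefore
$$\mathbb E\big[(w_\chi')^{1/L}\mid\text{history}\big]=w_\chi^{1/L}\big(1-D_{j_t}^L(\bar f,\bar f_\chi)\big).$$
Telescoping and integrating over $\nu$ gives $\sum_t\mathbb E\,I_{j_t}(w_\chi,\bar f,\bar f_\chi)\le|\nu|$ for each $\chi$. The regret is thus at most $N_*(K+KN_*|\nu|)$. $\blacksquare$

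From now on, write $u_i=\ln(1/w_i)$ for the weights of an obstruction. If $K\ge1$, then $w_i\ge g_i\ge1/n$, so $0\le u_i\le\ell_1$.

**Theorem 5.2.** The first inequality is Proposition 4.1. In a nontrivial game, any fixed flags with all $\Delta_j(f^j)>0$ and all $L_j=2$ form a witness of constant size. So $K_n\gtrsim1$.

Let $\nu$ put unit mass on each power of two in $[2,\ell_1]$, so that $|\nu|\lesssim\ell_2$. Consider an obstruction of size $K\ge1$, and let $L_i$ be the largest power of two not exceeding $\max\{2,u_i\}$. Then $w_i^{1/L_i}\ge e^{-2}$ and $e^{-L_i}\ge e^{-2}w_i$. The same flags with these levels therefore form a witness of size $e^{-4}K$. Hence there is no obstruction of size $1+e^4K_n$, and Proposition 5.1 applies. $\blacksquare$

### A.4 Proof of Theorem 4.2

We reduce the search for witnesses and obstructions to finitely many linear programs in the logarithms of the relevant quantities. We then optimize the levels one logarithm at a time.

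**Notation and setup.** From here on, $\nu=\nu_n$. Define $B(u)$ by $1/B(u)=\int e^{-u/L}L^{-1}d\nu_n(L)$. Then
$$1\le B(u)\le4e(1+u)^2,\qquad B(u)=O(\ell_r)\ \text{ if }u=O(\ell_r),\text{ for each fixed }r\ge1.\tag{4}$$
The first bound holds because $|\nu_n|=2$ and $L\ge2$. The second uses an atom $2^r\in[u,2(1+u)]$, and the third uses the atom $\ell_r$. By (1), every obstruction satisfies
$$K\,H_j^2(f^0,f^i)\le B(u_i)\,g_j.\tag{5}$$

**Patterns.** On the polytope $F^{J+1}$, whose dimension we call $N$, consider the nonnegative functions
$$\Delta_j(f^j),\qquad d_{i,o}=|f^i(o)-f^0(o)|,\qquad s_{i,o}=f^i(o)+f^0(o).$$
Fix a triangulation on whose simplices they are all affine. Take an $N$-simplex with ordered vertices $y_0,\dots,y_N$. For each function $\varphi$ above, let $\iota(\varphi)$ be the first $r$ with $\varphi(y_r)>0$, or $\infty$ if there is none. For any *scales* $1=t_0\ge\dots\ge t_N\ge0$, with $t_\infty=0$, the point $y=\sum_rt_ry_r/\sum_rt_r$ satisfies
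$$\varphi(y)\asymp t_{\iota(\varphi)}\qquad\text{for all }\varphi.\tag{6}$$

A *pattern* is a map $h\circ\iota$, where $h$ is a nondecreasing self-map of $\{0,\dots,N,\infty\}$ that fixes $0$ and $\infty$. There are finitely many patterns, and they have two properties.

- For every pattern and all scales, some point satisfies (6). To see this, use the scales $t_{h(r)}$ above.
- Every point satisfies (6) for some pattern and some scales. To see this, sort its barycentric coordinates.

For a pattern $\iota$, write $\beta_j=\iota(\Delta_j)$. Call the pattern *admissible* if every $\beta_j$ is finite and every $\iota(d_{i,o})$ is either infinite or at most $\beta_i$.

A *link* is a tuple $(i,j,\theta,\gamma)$ with $\theta=\iota(d_{i,o})<\infty$ and $\gamma=\iota(s_{i,o})$ for some $o=(a,\sigma)$ with $\mu_j(a)>0$. Every admissible pattern has a link. Otherwise (6) with positive scales would give a point with all $f^i=f^0$ and all gaps positive, contradicting $\min_j\Delta_j=0$.

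**Claim A.1 (Reduction to admissible patterns).** *Suppose $\Delta_j(f^j)>0$ for all $j$. Then there are an admissible pattern and positive scales such that $\Delta_j(f^j)\asymp t_{\beta_j}$ for all $j$, and $t_\theta^2/t_\gamma\lesssim H_j^2(f^0,f^i)$ for every link.*

*Proof.* Hoffman's theorem [4] states that the distance from a point to a nonempty polyhedron $\{x:Ax\le b\}$ is at most a constant times its largest constraint violation, where the constant does not depend on $b$. So there is a constant $C$ with the following property. For any set $O$ of coordinates, some flag agrees with $f^0$ on $O$ and lies within $C\max_{o\in O}d_{i,o}$ of $f^i$ in the maximum norm.

Fix $i$ and a small constant $c>0$, and put $\epsilon_r=c^r\Delta_i(f^i)$. By the pigeonhole principle, some interval $(\epsilon_{r+1},\epsilon_r]$ with $1\le r=O(1)$ contains no $d_{i,o}$. Replace $f^i$ as above, with $O=\{o:d_{i,o}\le\epsilon_{r+1}\}$.

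The flag moves by at most $Cc\,\epsilon_r$. Since $\Delta_i$ is Lipschitz and $c$ is small, $\Delta_i(f^i)$ changes by a factor in $[1/2,3/2]$. So do $d_{i,o}$ and $s_{i,o}\ge d_{i,o}$ for $o\notin O$. After doing this for each $i$, every $d_{i,o}$ is either $0$ or $\gtrsim\Delta_i(f^i)$.

Take a pattern and scales for the new point, and send the indices with $t_r=0$ to $\infty$. Whenever $\beta_i<\iota(d_{i,o})<\infty$, the scales at these two indices agree up to a constant factor, so we merge them and all indices between them. Unused scales can be given any positive values consistent with the order. The resulting pattern is admissible and still satisfies (6). Finally, $H_j^2(f^0,f^i)\gtrsim d_{i,o}^2/s_{i,o}$ whenever $o=(a,\sigma)$ and $\mu_j(a)>0$. $\square$

In particular, a nontrivial game has an admissible pattern.

**The linear program.** Fix an admissible pattern. For $u,v\in[0,\infty)^J$, let $\kappa(u,v)$ be the largest $\kappa$ for which there are $0=b_0\le b_1\le\dots\le b_N$ satisfying
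$$\kappa+u_j+b_{\beta_j}\le\ln n\qquad\text{for all }j,\tag{7}$$
$$\kappa+u_j+b_{\beta_j}+b_\gamma\le2b_\theta+v_i\qquad\text{for all links }(i,j,\theta,\gamma).\tag{8}$$
The program is feasible and bounded. By linear programming duality,
$$\kappa(u,v)=\min_{(p,c,e)\in\mathcal P}\big\{p\ln n-\langle c,u\rangle+\langle e,v\rangle\big\}\tag{9}$$
for a finite set $\mathcal P$ of *forms*. Their coefficients are nonnegative rationals that do not depend on $n,u,v$. Any such representation may be used below.

**The procedure.** Let $p^*$ be the least value of $p$, and let $\mathcal P_1$ be the set of forms that attain it. For $r=1,2,\dots$, do the following.

- Let $\mathcal I_r$ consist of the $i\notin\mathcal I_1\cup\dots\cup\mathcal I_{r-1}$ for which $c_i=0$ in every form of $\mathcal P_r$.
- Let $q_r$ be the minimum of $\sum_{i\in\mathcal I_r}e_i$ over $\mathcal P_r$, and let $\mathcal P_{r+1}$ be the set of minimizers.

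Stop at the first $T\ge0$ with $\mathcal I_{T+1}=\emptyset$, and let $\mathcal I_\infty$ contain the remaining indices. Put $L_i^*=\ell_r$ for $i\in\mathcal I_r$, including $r=\infty$, and define
$$\rho=n^{p^*}\ell_1^{q_1}\cdots\ell_T^{q_T}.$$
Every form in $\mathcal P_{T+1}$ satisfies $\rho=n^p\prod_i(L_i^*)^{e_i}$.

**Claim A.2 (Achievability).** *For a small constant $\eta>0$, the choice $u_i=\eta L_i^*$ and $v_i=\ln L_i^*$ gives $\kappa(u,v)\ge\ln\rho-O(1)$.*

*Proof.* We check each form in (9). Below, $\epsilon>0$ is a constant that does not depend on $\eta$.

A form outside $\mathcal P_1$ has value at least $(p^*+\epsilon-O(\eta))\ell_1$, which exceeds $\ln\rho$ for small $\eta$.

A form in $\mathcal P_r\setminus\mathcal P_{r+1}$ has $c=0$ on $\mathcal I_1\cup\dots\cup\mathcal I_r$, so $\langle c,u\rangle=O(\eta\ell_{r+1})$. It also satisfies $\langle e,v\rangle\ge\sum_{s\le r}q_s\ell_{s+1}+\epsilon\ell_{r+1}$. Since $\ln\rho=p^*\ell_1+\sum_{s\le r}q_s\ell_{s+1}+o(\ell_{r+1})$, its value exceeds $\ln\rho$ for small $\eta$.

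A form in $\mathcal P_{T+1}$ has $c$ supported on $\mathcal I_\infty$, so its value is $\ln\rho-O(1)$. $\square$

**Claim A.3 (Converse).** *If $0\le u_i\le\ell_1$ and $v_i=\ln B(u_i)$ for all $i$, then $\kappa(u,v)\le\ln\rho+O(1)$.*

*Proof.* We may assume that every form has value at least $\ln\rho$. We show by induction on $r\le T+1$ that $u_i=O(\ell_r)$ for all $i\notin\mathcal I_1\cup\dots\cup\mathcal I_{r-1}$. The case $r=1$ is given.

Suppose the statement holds up to $r$. By (4), $v_i\le\ell_{s+1}+O(1)$ for $i\in\mathcal I_s$ with $s<r$, and $v_i\le\ell_{r+1}+O(1)$ for all other $i$. So every form in $\mathcal P_r$ has value at most $\ln\rho+O(\ell_{r+1})-\langle c,u\rangle$. It follows that $\langle c,u\rangle=O(\ell_{r+1})$. Each $i\notin\mathcal I_1\cup\dots\cup\mathcal I_r$ has $c_i>0$ in some such form, which completes the induction.

Let $U=\max_{i\in\mathcal I_\infty}u_i$, or $U=0$ if $\mathcal I_\infty$ is empty. By (4), each form in $\mathcal P_{T+1}$ has value at most
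$$\ln\rho+O(1)+O(\ln(1+U))-\langle c,u\rangle.$$
Since $\mathcal I_{T+1}=\emptyset$, one of these forms has $\langle c,u\rangle\gtrsim U$. Its value is at most $\ln\rho+O(1)$. $\square$

The functions $\rho$ are totally ordered by growth. Let $\rho_*$ be the largest over all admissible patterns.

**Upper bound.** Apply Claim A.1 to an obstruction of size $K\ge1$. Set $b_r=-\ln t_r$ and $v_i=\ln B(u_i)$. By (5) and $g_j\ge K/n$, constraints (7) and (8) hold with $\kappa=\ln K-O(1)$. Claim A.3 gives $K\lesssim\rho_*$. By Proposition 5.1, $R_n\lesssim\rho_*$. In particular, in a hard game the pattern attaining $\rho_*$ has $p^*>1/2$.

**Lower bound.** Take the pattern attaining $\rho_*$, the vectors $u,v$ of Claim A.2, and an optimal solution $(\kappa,b)$. Put $K=e^\kappa\gtrsim\rho_*$, $t_r=e^{-b_r}$ and $L_i=2+u_i\asymp L_i^*$. Choose flags satisfying (6), and let $g_j=e^{-L_j}\Delta_j(f^j)$. Then (7) and (8) give
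$$g_j\gtrsim K/n,\qquad K\,d_{i,o}^2/s_{i,o}\lesssim L_ig_j\quad\text{whenever }o=(a,\sigma)\text{ and }\mu_j(a)>0.\tag{10}$$

We next check that $f^i(o)\gtrsim s_{i,o}$ whenever $d_{i,o}>0$. In a noisy game, such an $f^i(o)$ is bounded below by a constant. In a hard game, admissibility gives $d_{i,o}\gtrsim t_{\beta_i}\ge K/n$. Applying (10) with the pure action $a$ then yields
$$d_{i,o}/s_{i,o}\lesssim n\ell_1/K^2\to0,$$
so $f^i(o)\ge(s_{i,o}-d_{i,o})/2\gtrsim s_{i,o}$.

By (1) and (10), $K D_j^{L_i}(f^0,f^i)\lesssim g_j$. We have found a witness of size $\gtrsim\rho_*$, so $R_n^{\rm st}\gtrsim\rho_*$. It remains to identify the shape of $\rho_*$.

**Claim A.4 (Chains).** *If $p^*>1/2$, then $\mathcal P$ can be chosen so that $\rho$ has the form (2).*

*Proof.* Take an optimal solution at $u=v=0$. Then $\kappa=p^*\ln n$, and (7) gives $b_{\beta_i}<\kappa$ for all $i$. By admissibility, every link has $b_\theta<\kappa$.

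Let $\theta_0$ be the least $\theta$ over all links. By (8), $b_r\ge\kappa/2$ for all $r\ge\theta_0$. Using (8) again, every link has $\min\{\beta_j,\gamma\}<\theta_0$. With $\omega=\max\{\beta_j,\gamma\}$, every link also satisfies $2b_\theta\ge\kappa+b_\omega>b_\theta+b_\omega$, so $\omega<\theta$.

Now let $u,v$ be arbitrary. Setting $b_r=0$ for all $r<\theta_0$ preserves feasibility. So the value of the program is unchanged if (8) is replaced by
$$b_\theta\ge\tfrac12(\kappa+u_j-v_i+b_\omega).$$
Since $\omega<\theta$, the least solution is found by recursion on the index. It is
$$b_r=\max\ \sum_{s=1}^k2^{-s}(\kappa+u_{j_s}-v_{i_s}).$$
The maximum is over chains of $k\ge0$ links with $\theta_1\le r$ and $\theta_{s+1}\le\omega_s$. Substituting into (7) gives one form for each $j_0$ and each chain with $\theta_1\le\beta_{j_0}$:
$$\frac{\ln n-u_{j_0}-\sum_{s=1}^k2^{-s}u_{j_s}+\sum_{s=1}^k2^{-s}v_{i_s}}{2-2^{-k}}.\tag{11}$$

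Take a form in $\mathcal P_{T+1}$. Its chain has maximal length. This length is at least one, because any link is a chain for $j_0=i_1$. Thus
$$\rho=\Big(n\prod_{s=1}^k(L_{i_s}^*)^{2^{-s}}\Big)^{1/(2-2^{-k})}.$$
Admissibility gives $\theta_1\le\beta_{i_1}$, so the same chain with $j_0=i_1$ also defines a form. That form has the same $p$ and $e$, so it too lies in $\mathcal P_{T+1}$, and it has $c_{i_1}>0$. Hence $i_1\in\mathcal I_\infty$ and $L_{i_1}^*=1$. $\square$

This proves part (a).

**Noisy games.** Here every link has $\gamma=0$, because the relevant $s_{i,o}$ are positive everywhere. Suppose the pattern attaining $\rho_*$ has $p^*\le1/2$. If every link had $\beta_j<\theta$, the recursion above would give (11) and hence $p^*>1/2$. So some link has $\theta\le\beta_j$. For this link, (8), admissibility and (7) give
$$\kappa\le b_\theta+v_i\le b_{\beta_i}+v_i\le\ln n-\kappa-u_i+v_i.$$
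In Claim A.2 we have $v_i-u_i\le O(1)$, so $\rho_*\lesssim\sqrt n$.

If no link has $\theta=0$, then $\kappa=b_1=\dots=b_N=\frac12\ln n$ is feasible at $u=v=0$, and $\rho_*\asymp\sqrt n$. If some link has $\theta=0$, then (8) gives $\kappa\le v_i$, and Claim A.2 gives $\rho_*\lesssim\ell_1$. This proves part (b). $\blacksquare$

### A.5 Proof of Theorem 6.1

Let $\rho$ be the right side of (2). The game consists of $M$ chains of length $k$. The last chain has the target rate, and the earlier ones set its confidence levels.

**Parameters.** Let $\bar r$ be the largest finite $r_s$, or $0$ if there is none. Put $M=\bar r+1$ if some $r_s=\infty$, and $M=\max\{\bar r,1\}$ otherwise. For each $1\le m<M$, some $r_s$ then exceeds $m$.

For $s\ge2$, let $r(m,s)=\min\{r_s,m\}$ if $m<M$, and let $r(M,s)=r_s$. Define
$$L^m_s=\ell_{r(m,s)},\qquad h(m,s)=\begin{cases}r(m,s)-1&\text{if }r(m,s)<\infty,\\ M&\text{otherwise.}\end{cases}$$
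In the first case $h(m,s)<m$. Also put $L^m_1=1$ and $h(m,1)=m$.

**The game.** An outcome consists of two bits for each $(m,s)\in[M]\times[k]$. Let $X^m_s$ be the first bit minus the second, and let $x^m_s$ be its mean. By convention, $x^m_{k+1}=x^0_1=1$. For each $(m,s)$ there are four actions.

- Two *probes* reveal the first and the second bit, respectively. Both have target gap $G=|x^m_{s+1}|$.
- Two *bets* $(m,s,\pm)$ reveal nothing. Their target gap is $G=\min\{(\pm x^m_s)_+,\ |x_1^{h(m,s)}|\}$. We call $h(m,s)$ the *cap* of the bet.

A flag specifies exactly the means of the bits, and $\min_aG_a=0$.

To realize these gaps, call $\max\{\varphi,\varphi'\}$ an *atom* if each of $\varphi,\varphi'$ is the positive part, negative part or absolute value of a coordinate. Atoms are convex. Since $\min\{\varphi,\varphi'\}=\varphi+\varphi'-\max\{\varphi,\varphi'\}$, each $G_a$ is a constant plus a linear combination of atoms.

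Let $\Phi$ be the sum of all atoms, multiplied by a constant so large that every atom has a nonpositive coefficient in every $G_a-\Phi$. Define the loss as $c_0+c\,(G_a-\Phi)(X)$, with $c_0$ and $c>0$ chosen so that it lies in $[0,1]$. By Jensen's inequality, its expectation is at most $c_0+c\,(G_a-\Phi)(x)$.

One distribution attains this bound for all actions at once. Draw $\zeta$ uniformly from $[0,1]$ and set $X^m_s=\operatorname{sign}(x^m_s)\mathbf 1\{\zeta\le|x^m_s|\}$. When $X^m_s=0$, choose the common value of the two bits at random so as to match their means. Then $\varphi(X)=\mathbf 1\{\zeta\le\varphi(x)\}$ almost surely, so each atom has expectation equal to its value at $x$. Hence the pure actions form a basis, and $\Delta_a=cG_a$.

**Lower bound.** Put $t^m_{k+1}=t^0_1=1$ and $t^m_s=(L^m_st^m_{s+1}/\rho)^{1/2}$. Let $\epsilon=\rho/n$. Unrolling the recursion gives $t^M_1=\epsilon$. For a small constant $\eta>0$, it also gives
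$$t^m_s\ge n^\eta\epsilon\quad(s\ge2),\qquad t^m_1\ge\ell_m^\eta\,\epsilon\quad(0\le m<M).\tag{12}$$
For $m\ge1$, the second bound holds because $t_1^m/\epsilon=\prod_s(L^m_s/L^M_s)^{2^{-s}}$, every factor is at least one, and some $r_s$ exceeds $m$.

Let $f^0$ give the two bits at $(m,s)$ the means $\frac12+t^m_s$ and $\frac12$. For the bet $(m,s,-)$, take the flag that changes the first mean to $\frac12-t^m_s$, with level $2+\eta L^m_s$. For every other action, take $f^0$ itself, with level $2$.

Every action has target gap at least $\epsilon$ at its own flag. If $L^m_s=\ell_r$ with $r$ finite, then (12) shows that the target gap of $(m,s,-)$ is at least $\ell_{r-1}^\eta\epsilon=e^{\eta\ell_r}\epsilon$. Thus $g_a\gtrsim\epsilon$ for every action $a$.

Only the first probe at $(m,s)$ distinguishes the flag of $(m,s,-)$ from $f^0$. That probe has $g\asymp t^m_{s+1}$. By (1), its divergence is $\lesssim(t^m_s)^2/L^m_s=t^m_{s+1}/\rho$. We have a witness of size $\gtrsim\rho$.

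**Upper bound.** Consider an obstruction of size $K\ge\rho$. Write $B_i=B(u_i)$, and let $B^m_s$ be the larger of these values for the two bets $(m,s,\pm)$. Put $Z^m_s=\max_iw_i|x^m_s(f^i)|$, so that $Z^m_{k+1}\le1$.

The probes at $(m,s)$ have $g\lesssim Z^m_{s+1}$. So (5) gives
$$|x^m_s(f^i)-x^m_s(f^0)|\lesssim(B_iZ^m_{s+1}/K)^{1/2}.$$
Both bets at $(m,s)$ have positive gaps at their own flags, so $x^m_s$ has opposite signs at those two flags. Therefore
$$|x^m_s(f^i)|\lesssim\big((B_i+B^m_s)Z^m_{s+1}/K\big)^{1/2}.\tag{13}$$
By (4), $w_i\sqrt{B_i}\lesssim1$ and $B^m_s\ge1$. Hence $Z^m_s\lesssim(B^m_sZ^m_{s+1}/K)^{1/2}$.

Let $U_m$ be the largest $u_i$ among the bets with cap $m$. For $m\ge1$, these include $(m,1,\pm)$, and the maximizing bet satisfies $K/n\lesssim e^{-U_m}|x^m_1(f^i)|$. Apply (13) with $s=1$, unroll the recursion for $Z^m_2$, and use (4) and the definition of $\rho$. This gives
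$$(K/\rho)^{2-2^{-k}}e^{U_m}\lesssim(1+U_m)\prod_{s=2}^k\big(B^m_s/L^M_s\big)^{2^{-s}}.\tag{14}$$

We have $U_0\le\ell_1$. Suppose $U_{m'}=O(\ell_{m'+1})$ for all $m'<m$. Then (4) gives $B^m_s\lesssim L^m_s$ whenever $r(m,s)$ is finite.

If $m<M$, the product in (14) is $O(\ell_m)$, so $U_m=O(\ell_{m+1})$ and the induction continues.

If $m=M$, the factors with $r(M,s)=\infty$ have $B^M_s\lesssim(1+U_M)^2$. So (14) gives $K/\rho\lesssim(1+U_M)^2e^{-U_M}\lesssim1$. By Proposition 5.1, $R_n\lesssim\rho$. $\blacksquare$

### A.6 Proof of Proposition 6.2

**Claim A.5 (Prescribing convex gaps).** *Let the signal distributions depend affinely on a parameter in a polytope, and suppose they jointly determine it. Let $G_a\ge0$ be convex piecewise affine functions of the parameter, with $\min_aG_a=0$. Then for some $c>0$, some finite game with these signals has the pure actions as a basis, $\Delta_a=cG_a$, and $V_*=1-c\sum_aG_a$.*

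*Proof.* Triangulate the polytope so that every $G_a$ is affine on each simplex. Let the outcomes be the vertices, and set $\mathcal L(a,z)=1-c\sum_{b\ne a}G_b(z)$ with $c$ small. A flag fixes the mean parameter. By Jensen's inequality, the barycentric distribution of that parameter maximizes every action's loss at once. Thus $V(\pi,\cdot)=1-c\sum_bG_b+c\sum_a\pi(a)G_a$. $\square$

**Part (a).** The parameter is $x\in[-1,1]^r$. To *measure* $x_s$ is to observe a Bernoulli variable with mean $\frac12+\frac{x_s}4$. Action $0$ has $G=1$ and measures $x_1$. Action $(s,\pm)$ has $G=(\pm x_s-\frac12)_+$. It measures $x_{s+1}$ if $s<r$, and reveals nothing if $s=r$. This game is noisy.

For a witness, let $f^0$ be the origin, and give action $0$ the flag $f^0$ with level $2$. Give action $(s,\pm)$ the point with $x_s=\pm1$ and all other coordinates zero, with level $\ell_{r-s+1}/2$. Then action $(s,\pm)$ has $g\asymp\ell_{r-s}^{-1/2}$, and its divergences are $O(1/\ell_{r-s})$. Action $0$ has $g\asymp1$, and its divergences are $O(1/\ell_r)$. This witness has size $\gtrsim\ell_r$.

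Now consider an obstruction of size $K\ge1$. For each $s$, the flag of one of the actions $(s,\pm)$ differs from $f^0$ by at least $1/2$ in $x_s$. Let $e^{-u_s}$ be its weight. By (5), $K\lesssim B(u_1)$, and $e^{u_s}\lesssim B(u_{s+1})$ for $s<r$. Starting from $u_r\le\ell_1$, (4) gives $u_s=O(\ell_{r-s+1})$ for all $s$, and so $K\lesssim\ell_r$. Propositions 4.1 and 5.1 complete the proof.

**Part (b).** The parameter is $(y,x)\in[0,1]\times[-\frac14,\frac14]$. The action *test* observes a Bernoulli$(y)$ variable and has $G=(y-\frac12)_+$. The actions $\pm$ observe a Bernoulli$(\frac12+x)$ variable and have $G=(\pm x-y)_+$.

*Stationary adversaries.* Test until the running mean of the test signals reaches $3/8$, and then switch for good. After the switch, play $-$ if the running mean of the new signals exceeds $1/2$, and play $+$ otherwise.

Tests are costly only if $y>1/2$. In that case their expected number is $O(1)$ by Hoeffding's inequality.

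The actions $\pm$ are costly only if $|x|>y$. The running mean is a nonnegative reverse martingale, so by Doob's inequality the switch occurs with probability at most $8y/3$. After it, the wrong action is played at most $\sum_{t\ge0}e^{-2tx^2}=O(x^{-2})$ times in expectation, at cost at most $|x|$ each time. The total is $O(y/|x|)=O(1)$.

Since $K_n\gtrsim1$, Theorem 5.2 now gives $R_n^{\rm st}\asymp1$ and $R_n\lesssim\ell_2$.

*Arbitrary sequences.* For $r=1,\dots,M$, let $\epsilon_r=\exp(-4^{M+r})$, and let phase $r$ last $\lceil\epsilon_r^{-2}\rceil$ rounds. Take the largest $M$ for which the phases fit into $n$ rounds, so that $M\asymp\ell_2$.

Sequence $0$ is constant at $(1,0)$. Sequence $\pm$ equals $(\epsilon_r,\pm2\epsilon_r)$ in phase $r$ and $(0,0)$ after the last phase. Each sequence stays in a convex region where $V_*$ is affine, so its regret is the expected sum of the gaps. Let $Q_0$ and $Q_\pm$ be the corresponding laws.

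If the learner makes at least $M/2$ tests in expectation under $Q_0$, its regret is $\gtrsim M$. Otherwise, with $Q_0$-probability at least $1/2$ it makes fewer than $M$ tests. On this event, let $r$ be the first phase by whose end fewer than $r$ tests have been made. Then exactly $r-1$ tests have been made, none of them in phase $r$, and the $s$-th occurred no later than phase $s$.

So there are an $r$ and a sign, say $+$, for which the following event $E$ has $Q_0(E)\ge1/(4M)$:

- phase $r$ is the first phase with this property;
- every test up to the end of phase $r$ returned $1$;
- action $+$ fills at least half of phase $r$.

Let $Q'$ be the law under sequence $+$ with $y$ replaced by $1$. On $E$, the laws $Q_+$ and $Q'$ differ only in the likelihoods of the $r-1$ tests. Hence
$$Q_+(E)\ge Q'(E)\prod_{s<r}\epsilon_s\ge\epsilon_r^{1/3}Q'(E).$$
Each round of phase $s$ multiplies the second moment of $dQ_0/dQ'$ under $Q'$ by at most $1+32\epsilon_s^2$. This moment is therefore at most $e^{64M}$, and the Cauchy–Schwarz inequality gives $Q'(E)\ge e^{-64M}Q_0(E)^2$.

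On $E$, the gaps under sequence $+$ sum to $\gtrsim1/\epsilon_r$. The regret under that sequence is thus
$$\gtrsim\ \epsilon_r^{-2/3}e^{-64M}M^{-2}\ \gtrsim\ M.$$
In both cases $R_n\gtrsim\ell_2$. $\blacksquare$
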